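# The p-resistances between two vertices determine all currents

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix two vertices of a weighted graph and regard their p-resistance as a function of $p$. We determine exactly when two graphs give the same function. This happens if and only if their current-carrying edges can be cut into pieces and matched so that matched pieces have the same resistance and carry the same current for every $p$. Agreement at infinitely many exponents suffices, and nothing is assumed about the weights or the sizes of the graphs. We then prove that almost every unweighted graph is determined by this one function, among unweighted graphs of any size and up to pendant parts. For every $p$ outside a fixed countable set, it is even determined by the single number $R_p(s,t)$. The classification extends to all $\ell_p$ minimization problems over an affine space, including $\ell_p$ regression and p-Laplacian regularization.

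## 1 Introduction

The p-resistance between two vertices is the smallest $\ell_p$ energy of a unit flow between them. Alamgir and von Luxburg (2011) studied it as a family indexed by $p$, with the edge weights held fixed. A closely related definition is due to Herbster and Lever (2009). The family encodes the shortest path distance at $p=1$, the resistance distance at $p=2$, and the minimum cut as $p\to\infty$. Alamgir and von Luxburg also found a phase transition on large geometric graphs. For small $p$ the p-resistance reflects the global geometry, while for large $p$ it is asymptotically a function of the two degrees.

These results describe what individual members of the family measure. In this paper we ask what the family determines as a whole: *when do two graphs, each with a pair of marked vertices, have the same p-resistance for all $p$?*

Our first result answers this question for all weighted graphs. The function $p\mapsto R_p(s,t)$ determines the currents inside the graph, each as a function of $p$, and the total resistance of the edges that carry each current. Conversely, these data determine the function. Moreover, any infinite set of exponents contains the same information as the whole range $p>1$. In particular, the exact values above the phase transition determine those below it.

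Our second result passes from the currents to the graph. This is not always possible, but we prove that it is possible for almost every unweighted graph. Here there are no weights that could be put in general position, so the variation of $p$ has to supply all the independence that the proof needs.

Finally, Section 5 extends the first result to regression and to semi-supervised learning.

## 2 Intuition and main results

A *network* $N$ is a finite connected graph $G=(V,E)$ with resistances $r_e>0$ and two terminals $s\ne t$. Parallel edges are allowed and loops are not. The network is *unweighted* if all $r_e$ equal 1. We orient the edges arbitrarily. For $p>1$ the p-resistance is

$$R_p(N)=\min\Big\{\sum_{e\in E} r_e|i_e|^p \;\Big|\; i \text{ is a unit flow from } s \text{ to } t\Big\}.$$

The minimizer $i(p)$ is unique. We call an edge *active* if $i_e(p)\neq0$ for some $p$.

**Definition 1 (Resistance curve and current spectrum)** *The resistance curve of $N$ is the function $p\mapsto R_p(N)$ on $(1,\infty)$. The current spectrum of $N$ assigns to every nonzero function $f$ on $(1,\infty)$ the number*

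$$\sigma_N(f)=\sum_{e\,:\ |i_e(p)|=f(p)\text{ for all }p} r_e .$$

For an unweighted network, the current spectrum is the multiset of the functions $|i_e|$ of the active edges. It clearly determines the curve, since

$$R_p(N)=\sum_f\sigma_N(f)\,f(p)^p. \tag{1}$$

There are two reasons to doubt the converse. If the currents did not depend on $p$, then (1) would list the moments of one distribution. But they do depend on $p$, so we see only one moment of each of many distributions. Furthermore, currents can change direction. Take vertices $s,a,b,t$, two parallel unit edges $sa$, unit edges $ab,at,bt$, and an edge $sb$ of resistance $1/4$. The current on $ab$ reverses at $p=3$. The term $|i_e|^p$ is not analytic at a reversal, so ordinary analytic continuation does not carry information past it.

The converse is true nevertheless. Kirchhoff's laws are linear, whereas the law that links the current of an edge to its voltage is a power law with variable exponent. A theorem of Ax (1971) limits how such laws can interact, and we will deduce that the terms in (1) are linearly independent.

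**Theorem 2 (Networks with the same resistance curve)** *For any two networks $N$ and $N'$ the following are equivalent:*

1. *$R_p(N)=R_p(N')$ for infinitely many $p>1$.*
2. *$R_p(N)=R_p(N')$ for all $p>1$.*
3. *$\sigma_N=\sigma_{N'}$.*

For example, the values $R_2,R_3,R_4,\dots$ of an unweighted network determine its number of active edges and the multiset of its nonzero electrical currents. For rational resistances, a single exponent is usually enough.

**Corollary 3 (One exponent suffices)** *There is a countable set $P\subset(1,\infty)$ with the following property. If $p\notin P$ and two networks with rational resistances satisfy $R_p(N)=R_p(N')$, then they have the same resistance curve and the same current spectrum.*

This applies to the unweighted geometric graphs of Alamgir and von Luxburg. Above their threshold, the leading term of $R_p$ depends only on two degrees. Yet for $p\notin P$ the exact value still determines the shortest path distance, the minimum cut, and every p-resistance below the threshold.

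The curve does not always determine the graph. It ignores all edges outside the *core*, by which we mean the union of the simple $s$-$t$ paths. There are also less obvious coincidences. Replacing each edge $e$ of $N$ by a copy of $N'$ scaled by $r_e$ multiplies the two curves, so exchanging the roles of $N$ and $N'$ gives the same curve. Our second theorem shows that such coincidences are rare.

**Theorem 4 (Almost every graph is determined)** *Let $G$ be a uniformly random simple graph on $\{1,\dots,n\}$, with terminals $1$ and $2$. With probability tending to one as $n\to\infty$, the following holds. If an unweighted network $G'$ of any size has the same resistance curve as $G$, then its core is isomorphic to $G$, with terminals mapped to terminals. The same conclusion holds if $R_p(G')=R_p(G)$ for a single $p\notin P$.*

The restriction to unweighted $G'$ is necessary. Two copies of $G$ in series, with all resistances halved, have the same curve as $G$.

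## 3 Algebraic relations between currents and proof of Theorem 2

### 3.1 Flows, voltages and powers

Operations on vectors are coordinatewise. For a function $\psi$ on $V$, let $\nabla\psi_e$ be its value at the tail of $e$ minus its value at the head. The vectors $\nabla\psi$ are called *voltage vectors*. They form the orthogonal complement of the space of circulations. By convexity, a unit flow $i$ is optimal if and only if

$$v=r\,\operatorname{sgn}(i)\,|i|^{p-1} \tag{2}$$

is a voltage vector. In this case $v=R_p\nabla\varphi$ for a unique $\varphi$ with $\varphi(s)=1$ and $\varphi(t)=0$. This *optimal potential* minimizes

$$\sum_e r_e^{-1/(p-1)}\,|\nabla\varphi_e|^{p/(p-1)} \tag{3}$$

under these boundary conditions, and takes values in $[0,1]$. The vectors $i$, $v$ and $\varphi$ depend continuously on $(p,r)$.

Call a nonempty open interval $J\subset(1,\infty)$ *regular* if each $i_e$ vanishes either everywhere or nowhere on $J$. Every open interval contains a regular one, around any point where the number of nonzero currents is largest. Fix a regular $J$. Let $A$ be the set of edges that carry current on $J$, oriented so that these currents are positive. They are analytic on $J$ by the implicit function theorem, applied to flows supported on $A$, because the Hessian of the energy is positive definite there.

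We record the multiplicative relations between the currents in the lattice

$$K=\Big\{m\in\mathbb Z^A \;\Big|\; \prod_{e\in A} i_e(p)^{m_e}=1\text{ for all }p\in J\Big\},$$

and we define the rational subspace

$$\mathcal L=\Big\{x\in\mathbb R^E\;\Big|\;\sum_{e\in A}m_ex_e=0\text{ for all }m\in K\Big\}+\mathbb R\mathbf 1 .$$

The transcendence input is the following functional version of a theorem of Bays, Kirby and Wilkie (2010). It is proved in the supplementary material.

**Lemma 5 (Raising to a variable power)** *Let $y_1,\dots,y_\rho$ be real analytic functions of $p\in J$ that are linearly independent over $\mathbb Q$. Then the functions $\exp(y_j)$ and $\exp(py_j)$, $1\le j\le\rho$, generate a field of transcendence degree at least $\rho$ over $\mathbb C$.*

### 3.2 Independence and continuation

**Proposition 6 (Structure of the optimal flows)** *For every network and every regular interval $J$ the following hold.*

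1. *The distinct functions among $p\mapsto i_e(p)^p$, $e\in A$, are linearly independent on $J$.*
2. *Let $p_0>1$ and $x\in\mathcal L$. Let $i^*,\varphi^*$ be optimal for the exponent $p_0$ and the resistances $r\exp(x)$. Every polynomial that vanishes at $(i(p),\varphi(p))$ for all $p\in J$ also vanishes at $(i^*,\varphi^*)$.*
3. *In the same situation, $|\nabla\varphi^*|/r$ lies in the closure of $\exp(\mathcal L)$.*

**Proof.** The functions $\log i_e$, $e\in A$, generate a free abelian group isomorphic to $\mathbb Z^A/K$. Let $y_1,\dots,y_\rho$ be a basis. The group

$$H=\Big\{h\in(\mathbb C^*)^A\;\Big|\;\prod_e h_e^{m_e}=1\text{ for all }m\in K\Big\}$$

is isomorphic to $(\mathbb C^*)^\rho$ by a monomial map, which identifies its positive part $H_+$ with $(0,\infty)^\rho$.

Let $\mathcal Z$ be the variety of pairs $(i,v)$ consisting of a complex unit flow and a complex voltage vector, both with support exactly $A$. Let $X$ be the Zariski closure in $\mathcal Z$ of the curve $\{(i(p),v(p)):p\in J\}$. It is invariant under complex conjugation. It is irreducible because the curve is analytic. Its function field contains $\exp(y_j)$ and $\exp(py_j)$, since these are Laurent monomials in $i$ and in $iv/r=i^p$. Lemma 5 gives $\dim X\ge\rho$.

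For nonzero integers $k,l$ define, on the coordinates in $A$,

$$\Phi_{k,l}(i,v)=i^k(v/r)^l .$$

Both $i$ and $v/r$ lie in $H$ along the curve, hence on all of $X$. So $\Phi_{k,l}$ maps $X$ into $H$.

At a point of the curve, the differential of $\Phi_{k,l}$ on $\mathcal Z$ is injective. Indeed, a vector $(\delta i,\delta v)$ in its kernel satisfies $k\,\delta i/i+l\,\delta v/v=0$ on $A$. Circulations are orthogonal to voltage vectors, so

$$0=\sum_{e\in A}\overline{\delta i_e}\,\delta v_e=-\frac kl\sum_{e\in A}\frac{v_e}{i_e}\,|\delta i_e|^2 .$$

All ratios $v_e/i_e$ are positive, so $\delta i=\delta v=0$. The point is therefore isolated in its fiber. By the fiber dimension theorem, the Zariski closure of $\Phi_{k,l}(X)$ has the same dimension as $X$. As $\dim H=\rho$, we conclude that

$$\dim X=\rho,\qquad \Phi_{k,l}:X\to H\ \text{ is dominant and generically finite.} \tag{4}$$

*Part (1).* We have $\Phi_{1,1}(i(p),v(p))=i(p)^p$. By (4), a linear relation between the functions $i_e^p$ holds between the characters $h\mapsto h_e$ on all of $H$. Distinct functions give distinct characters, and distinct characters of a group are linearly independent.

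*Parts (2) and (3).* First let $p_0=1+k/l$ with $k,l$ odd and positive, and put $\Phi=\Phi_{-k,l}$. For $h\in H_+$, a real point of $X$ in the fiber over $h^l$ satisfies

$$v=rh\,\operatorname{sgn}(i)\,|i|^{p_0-1}\quad\text{on }A .$$

Outside $A$ both $i$ and $v$ vanish, so (2) holds there for any resistances. Such a point is thus the optimal pair for the exponent $p_0$ and any resistances that equal $rh$ on $A$. In particular, *a fiber over $H_+$ contains at most one real point.*

By (4) there is a nonempty Zariski open set $H_0\subset H$ over which all fibers have the same finite cardinality $D$. The curve is Zariski dense in $X$, so one of its points maps into $H_0$. This point is real and its image lies in $H_+$. The other points of its fiber are not real and come in conjugate pairs. Hence $D$ is odd, and *every fiber over $H_0\cap H_+$ contains a real point.*

Consequently, for a dense set of $h\in H_+$, the optimal pair $(i^*,v^*)$ for these resistances lies in $X$. For such $h$, part (2) follows because $\varphi$ is a rational function of $v$ whose denominator, the voltage between the terminals, does not vanish at optimal pairs. Part (3) follows because $|v^*|/r$ belongs to $H_+$ on $A$ and vanishes elsewhere, while $\mathcal L$ contains the constants and does not restrict the coordinates outside $A$.

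The exponents $1+k/l$ are dense in $(1,\infty)$, so both statements extend by continuity to all $p_0>1$ and all $h\in H_+$. Finally, multiplying all resistances by a constant changes neither $i^*$ nor $\varphi^*$. □

**Proof of Theorem 2.** By (1), statement 3 implies statement 2, which implies statement 1.

Assume statement 1. By Wilkie (1996), every subset of $\mathbb R$ that is first-order definable from $+,\cdot,<,\exp$ and real constants is a finite union of points and intervals. The set $\{p>1:R_p(N)=R_p(N')\}$ is definable in this way, so it contains an open interval.

Connect $N$ and $N'$ in series. The optimal flow of the resulting network restricts to the optimal flows of $N$ and $N'$. Choose a regular interval $J$ for this network on which the two curves agree. Group the edges of $A$ into classes according to their currents as functions on $J$. By Proposition 6(1), each class has the same total resistance in $N$ as in $N'$.

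Now apply Proposition 6(2) with $x=0$. The polynomials $i_e$ for $e\notin A$ show that $A$ is the set of all active edges. The polynomials $i_e-i_f$ show that two edges in one class have equal currents for all $p>1$. Hence $\sigma_N=\sigma_{N'}$. □

**Proof of Corollary 3.** There are countably many pairs of networks with rational resistances. By Theorem 2, a pair with different curves agrees at only finitely many exponents. Let $P$ be the union of these finite sets. □

## 4 Free graphs and the proof of Theorem 4

In this section $G$ is a simple unweighted network. We call $G$ *free* if the functions $p\mapsto\varphi_u(p)$, $u\ne s,t$, satisfy no nonzero polynomial relation. By Proposition 6(2), it does not matter whether we require this on $(1,\infty)$ or on one regular interval.

### 4.1 From the currents to the graph

**Proposition 7 (Free graphs are determined)** *Let $G$ be free and 3-connected. If an unweighted network $G'$ has the same resistance curve as $G$, then its core is isomorphic to $G$, with terminals mapped to terminals.*

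**Proof.** Fix a regular interval $J$ for $G$. Freeness implies that $A=E$ and that the vectors $v(p)$, $p\in J$, span all voltage vectors.

We claim that $\mathcal L=\mathbb R^E$. Otherwise some nonzero $m\in K$ has $\sum_e m_e=0$. By (2), the identity $\prod_e(\nabla\varphi_e)^{m_e}=1$ then holds on $J$, and by freeness it holds identically in the variables $\varphi_u$. The factors $\nabla\varphi_e$ are pairwise non-proportional affine functions, and at most one is constant. Unique factorization and $\sum_e m_e=0$ force $m=0$, a contradiction.

Every unit flow $j$ close to $i(p)$ is optimal for the exponent 2 and the resistances $v(p)/j$. By Proposition 6(2), the flows $i(p)$, $p\in J$, therefore span the affine space of unit flows. Their differences span all circulations.

Let $G''$ be the subgraph of $G'$ formed by its active edges. Optimal flows decompose into paths between the terminals, so $G''$ is connected and lies in the core. Theorem 2 identifies the edges of $G''$ with those of $G$ in such a way that, with suitable orientations, $i(p)$ and $v(p)$ are the same in both graphs for $p\in J$. Thus every circulation of $G$ is a circulation of $G''$, and every voltage vector of $G$ is a voltage vector of $G''$. These spaces are orthogonal complements in each graph, so both inclusions are equalities. The two graphs therefore have the same unit flows.

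Add to each graph an edge between its terminals. The enlarged graphs have the same circulations, hence the same cycles. By Whitney (1933), a cycle-preserving edge bijection between loopless connected graphs is induced by an isomorphism if one of them is 3-connected. So $G''\cong G$, with terminals mapped to terminals.

If a simple path between the terminals of $G'$ used an inactive edge, it would contain a path of inactive edges between two distinct vertices of $G''$. These vertices would have the same potential for all $p$, contradicting freeness. So $G''$ is the core. □

### 4.2 A criterion for freeness

Write $\Gamma(u)$ for the set of neighbors of $u$. Divide the non-terminal vertices into the set $S$ of those adjacent to $s$ but not $t$, the set $T$ of those adjacent to $t$ but not $s$, and the remaining set $M$. For $u\in M$ put

$$a_u=|\Gamma(u)\cap S|,\qquad b_u=|\Gamma(u)\cap T|,\qquad \theta_u=|\log(a_u/b_u)|,$$

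with $\theta_u=0$ if $a_ub_u=0$. Let $U$ be the set of those $u\in M$ for which $\theta_u$ is positive and is not shared by another vertex of $M$.

**Proposition 8 (Criterion for freeness)** *A graph $G$ with at least three vertices is free if it satisfies the following conditions.*

- *(C1) Every non-terminal vertex has at least two neighbors in each of $S$, $T$ and $M$.*
- *(C2) The sets $\Gamma(u)\cap(S\cup T)$, $u\in M$, are distinct.*
- *(C3) The sets $\Gamma(w)\cap U$, $w\in S\cup T$, are distinct and have at least two elements.*

The proof alternates between the last two parts of Proposition 6. Any vector in $\mathcal L$ may be used to reweight the graph, and the voltages of the reweighted graph give new vectors in $\mathcal L$. We start from the limit $p\to1$ and gain control of more and more weights, until the potentials can be chosen freely.

**Proposition 9 (Random graphs)** *With probability tending to one, a uniformly random graph on $n$ vertices is 3-connected and satisfies (C1)–(C3).*

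Both propositions are proved in the supplementary material.

**Proof of Theorem 4.** Combine Propositions 7, 8 and 9. The statement about a single exponent follows from Corollary 3. □

## 5 Regression and regularization by p-Laplacians

The classification uses very little about graphs. Let $\mathcal A\subset\mathbb R^E$ be any nonempty affine subspace, let $r_e>0$, and consider

$$\min_{i\in\mathcal A}\ \sum_e r_e|i_e|^p .$$

Define the curve and the spectrum of this problem as in Definition 1.

**Theorem 10 (General $\ell_p$ problems)** *Two such problems have the same optimal value for infinitely many $p>1$ if and only if they have the same spectrum.*

**Proof.** In Section 3, replace the unit flows by $\mathcal A$, the circulations by $\mathcal A-\mathcal A$, and the voltage vectors by $(\mathcal A-\mathcal A)^\perp$. Proposition 6(1), and Proposition 6(2) for polynomials in $i$ alone, hold with the same proofs. These are the only parts used in the proof of Theorem 2. The series connection becomes the product of the two affine spaces. □

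In $\ell_p$ regression, $\mathcal A$ is the space of residual vectors. The optimal loss as a function of $p$ thus determines the multiset of nonzero absolute residuals at every $p>1$. In p-Laplacian regularization, $\mathcal A$ consists of the gradients of all functions that take prescribed values on the labeled vertices. On an unweighted graph, with any number of labels, the optimal energies thus determine the multiset of nonzero absolute differences of the solution across edges.

## 6 Related work

### 6.1 p-resistances and inverse problems

Earlier work on the dependence on $p$ concerns special values, limits, continuity and monotonicity (Alamgir and von Luxburg, 2011; Albin et al., 2015; Kalman and Krauthgamer, 2021). Kalman and Krauthgamer also show that a local star-triangle transformation exists only for $p=1,2,\infty$. This excludes one mechanism for producing equivalent networks at a fixed exponent. Theorem 2 describes all two-terminal equivalences that hold across exponents.

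The classical inverse problem keeps the law of each edge fixed and varies the voltages at many boundary vertices. Circular planar networks are then determined up to local transformations (Colin de Verdière et al., 1996; Curtis et al., 1998). Johnson (2012) extends the recovery of conductors on such graphs to nonlinear laws, and Cârstea and Feizmohammadi (2025) prove uniqueness for the weighted p-Laplace equation in the plane. With two terminals and a fixed $p$, boundary data of this kind reduce to the one number $R_p$.

### 6.2 Origins of the methods

Bays, Kirby and Wilkie (2010) derived from Ax's theorem a lower bound for the transcendence degree of real numbers together with their $\lambda$-th powers, for all but countably many $\lambda$. Lemma 5 follows their strategy, and the countable set in Corollary 3 parallels theirs. Abrams and Kenyon (2017) proved that for $p=2$ the map from conductances to edge energies has nonzero Jacobian wherever no energy vanishes. Our computation for $\Phi_{k,l}$ is a form of this fact. Distinguishing the vertices of a random graph through a set of vertices with unique degree data is the idea of Babai, Erdős and Selkow (1980).

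## 7 Conclusions

The p-resistances between two vertices contain exactly the same information as the current spectrum. Any infinite set of exponents determines this information. For almost every unweighted graph it determines the graph itself.

These statements concern exact values. We have no stability estimate and no efficient reconstruction algorithm, so the practical conclusions of Alamgir and von Luxburg about large $p$ are unaffected. We also have no explicit description of $P$. It contains $2$, because a single edge and a 4-cycle with opposite terminals both have $R_2=1$. Finally, Theorem 2 covers random geometric graphs, but we do not know in which regimes these graphs are free.

# Supplementary material

## Proof of Lemma 5

Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on $J$, and write $\operatorname{td}$ for transcendence degree over $\mathbb C$. We use the following case of Ax (1971, Theorem 3). *If $n\ge1$ analytic functions $z_1,\dots,z_n$ are linearly independent over $\mathbb Q$ modulo constants, then*

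$$\operatorname{td}\,\mathbb C(z_1,\dots,z_n,\exp z_1,\dots,\exp z_n)\ge n+1 .$$

Assume $\rho\ge1$. Let $\Lambda$ be the $\mathbb Q$-span of the $y_j$, and let a bar denote the class of a function modulo constants. Put

$$\alpha=\dim\bar\Lambda,\qquad \Lambda_1=\{y\in\Lambda:\overline{py}\in\bar\Lambda\},\qquad \kappa=\dim\Lambda_1 .$$

Then $\dim(\bar\Lambda+\overline{p\Lambda})=\alpha+\rho-\kappa$. Consider the $\mathbb Q(p)$-linear map

$$\Psi:\mathbb Q(p)\otimes_{\mathbb Q}\Lambda_1\to\mathbb Q(p)\otimes_{\mathbb Q}\bar\Lambda,\qquad 1\otimes y\mapsto p\otimes\bar y-1\otimes\overline{py}.$$

We show that $\Psi$ is injective. After clearing denominators, an element of its kernel has the form $\sum_{j=0}^{k}p^j\otimes u_j$. Comparing powers of $p$ shows that $u_k$ is constant and that $pu_j=u_{j-1}+c_j$ for constants $c_0,\dots,c_k$, where $u_{-1}=0$. Hence $u_k=\sum_{j=0}^kc_jp^{j-k-1}$. This function is constant only if all $c_j$ vanish, and then all $u_j$ vanish.

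In particular $\kappa\le\alpha$. The multiplication map $\mathbb Q(p)\otimes\bar\Lambda\to\mathcal M/\mathbb C(p)$ vanishes on the image of $\Psi$. So $\Lambda$ spans a $\mathbb Q(p)$-space of dimension at most $\alpha-\kappa$ modulo $\mathbb C(p)$, which gives

$$\operatorname{td}\,\mathbb C(p,\Lambda)\le1+\alpha-\kappa .$$

Now choose $\alpha+\rho-\kappa\ge1$ of the functions $y_j,py_j$ that are linearly independent modulo constants. Ax's theorem gives

$$\operatorname{td}\,\mathbb C\big(p,\Lambda,(\exp y_j)_j,(\exp py_j)_j\big)\ge1+\alpha+\rho-\kappa .$$

Subtracting the two inequalities proves the lemma. □

## Proof of Proposition 8

An edge $st$ affects neither the potentials nor the conditions, so we delete it if present. Fix a regular interval and the corresponding space $\mathcal L$. Let $\mathcal C$ be the closure of $\exp(\mathcal L)$. It is closed under products and positive powers, so it contains the indicator of the support of each of its elements. For $F\subset E$, let $\mathcal L_F$ be the projection of $\mathcal L$ to $\mathbb R^F$. This is a rational subspace containing $\mathbf 1$.

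Call a potential *attainable* if it is a limit of optimal potentials for exponents in $(1,\infty)$ and resistances in $\exp(\mathcal L)$. Limits of attainable potentials are attainable. By Proposition 6(2), it suffices to find a nonempty open set of attainable potentials. We use three facts.

**(a)** *If $\varphi$ is attainable, then $|\nabla\varphi|\in\mathcal C$. Hence $\log|\nabla\varphi|\in\mathcal L_F$ whenever $\nabla\varphi$ has no zero on $F$.* This follows from Proposition 6(3).

**(b)** *Suppose that $\mathbf 1_F\in\mathcal C$ and that $(V,F)$ is connected. For $x\in\mathcal L_F$ and $p>1$, the optimal potential of $(V,F)$ with resistances $\exp(x)$ is attainable.* Indeed, its coefficient vector in (3), extended by zero, belongs to $\mathcal C$. Approximate this vector by elements of $\exp(\mathcal L)$. The minimizers lie in $[0,1]^V$ and converge, because the limiting problem has a unique minimizer.

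**(c)** *Let $f_e$, $e\in F$, be affine functions that are positive on a nonempty open set, on which $(\log f_e)_{e\in F}\in\mathcal L_F$. If $f_e$ is nonconstant and proportional to none of the others, then $\mathbf 1_{\{e\}}\in\mathcal L_F$.* Indeed, every integer vector $m$ orthogonal to $\mathcal L_F$ satisfies $\prod_g f_g^{m_g}=1$, so $m_e=0$ by unique factorization.

**Step 1: four classes of edges.** Let $E_0$ consist of the edges from $s$ to $S$ and from $T$ to $t$. Let $E_1$ consist of the edges between $M$ and the terminals, $E_2$ of those between $S$ and $T$, and $E_3$ of those between $M$ and $S\cup T$. Put $F'=E_0\cup E_1\cup E_2\cup E_3$.

In any network, the inflow equals the outflow at each non-terminal vertex $u$. Raising both sides to the power $p-1$ shows that every limit point of $\varphi(p)$ as $p\to1$ satisfies

$$\max_{w\in\Gamma(u)}\frac{\varphi_w-\varphi_u}{r_{uw}}=\max_{w\in\Gamma(u)}\frac{\varphi_u-\varphi_w}{r_{uw}}\qquad(u\ne s,t). \tag{5}$$

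On a connected graph, (5) has exactly one solution with given values at the terminals (Kyng et al., 2015, Section 3.2).

For $G$ itself, (C1) shows that the solution equals $2/3$ on $S$, $1/2$ on $M$ and $1/3$ on $T$. Its absolute gradient is $1/3$ on $E_0\cup E_2$, $1/2$ on $E_1$, $1/6$ on $E_3$, and zero elsewhere. By (a), $\mathbf 1_{F'}\in\mathcal C$, and the logarithm of this gradient lies in $\mathcal L_{F'}$. This space is rational, and logarithms of primes are linearly independent over $\mathbb Q$. So it contains the coefficient vectors of $\log2$ and of $\log 3$ separately. Together with $\mathbf 1$, these give

$$\mathbf 1_{E_0\cup E_2},\ \mathbf 1_{E_1},\ \mathbf 1_{E_3}\in\mathcal L_{F'}.$$

Now consider $(V,F')$ with resistance $1/4$ on $E_3$ and $1$ on the other edges. The solution of (5) equals $3/5$ on $S$, $1/2$ on $M$ and $2/5$ on $T$. It is attainable by (b). Its absolute gradients on $E_0,E_1,E_2,E_3$ are $2/5,\,1/2,\,1/5,\,1/10$. The coefficient vector of $\log2$ is therefore $\mathbf 1_{E_0}-\mathbf 1_{E_1}-\mathbf 1_{E_3}$. Hence the indicators of all four classes lie in $\mathcal L_{F'}$.

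Put $F=E_0\cup E_3$. Lift $\mathbf 1_{E_1\cup E_2}\in\mathcal L_{F'}$ to a vector $z\in\mathcal L$. Then

$$\mathbf 1_F=\lim_{\lambda\to\infty}\mathbf 1_{F'}\exp(-\lambda z)\in\mathcal C .$$

From now on we work in the connected graph $(V,F)$, oriented along its layers $s,S,M,T,t$. Fact (b) applies to it, and $\mathbf 1_{E_0}\in\mathcal L_F$.

**Step 2: the edges at a vertex of $U$.** For $u\in M$, let $\delta(u)$ be the set of edges of $F$ at $u$. Suppose that $x\in\mathcal L_F$ is constant on each $\delta(u)$. Use the exponent $p=1+\tau$ and the resistances $\exp(x-\lambda\mathbf 1_{E_0})$, and let $\lambda\to\infty$. The minimum of (3) stays bounded, so the potential tends to $1$ on $S$ and to $0$ on $T$. Flow conservation at $u\in M$ gives the limit

$$\varphi_u=\frac{a_u^\tau}{a_u^\tau+b_u^\tau}. \tag{6}$$

Take $x=0$. By (a), the logarithm of the gradient of this limit belongs to $\mathcal L_{E_3}$ for every $\tau>0$. Differentiating twice in $\tau$ gives

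$$\sum_{u\in M}g_{\theta_u}(\tau)\,\mathbf 1_{\delta(u)}\in\mathcal L_{E_3},\qquad g_\theta(\tau)=\frac{\theta^2\exp(-\theta\tau)}{(1+\exp(-\theta\tau))^2}.$$

The functions $g_\theta$ with $\theta>0$ have different rates of decay, so they are linearly independent. Hence $\mathbf 1_{\delta(u)}\in\mathcal L_{E_3}$ for every $u\in U$.

**Step 3: single edges of $E_0$.** Choose $c_u>0$ freely for $u\in U$, and put $c_u=1$ for $u\in M\setminus U$. By Step 2, some $x\in\mathcal L_F$ equals $-\log c_u$ on each $\delta(u)$. Take the same limit as in Step 2, with $p=2$, and consider the currents

$$j=\nabla\varphi\,/\exp(x-\lambda\mathbf 1_{E_0}).$$

By (6), they tend to $c_ub_u/(a_u+b_u)$ on the edges from $S$ to $u$, and to $c_ua_u/(a_u+b_u)$ on the edges from $u$ to $T$. On the edge of $E_0$ at $w\in S\cup T$, they tend to the sum of these limits over the edges between $w$ and $M$.

All limits are positive. By (a) and (b) we have $\log j\in\mathcal L_F$ for large $\lambda$, and so also in the limit. The limits are affine functions of $(c_u)_{u\in U}$. On $E_3$ each involves at most one variable. On the edge of $E_0$ at $w$ the limit involves exactly the variables indexed by $\Gamma(w)\cap U$. By (C3) and (c), $\mathbf 1_{\{e\}}\in\mathcal L_F$ for every $e\in E_0$.

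**Step 4: single edges of $E_3$.** Choose values $\varphi_w$ freely, slightly below $1$ for $w\in S$ and slightly above $0$ for $w\in T$. For $u\in M$, let $\varphi_u$ be their average over $\Gamma(u)\cap(S\cup T)$. Then $\nabla\varphi>0$ on $F$. Put unit resistances on $E_3$, and choose the resistances on $E_0$ so that the current is conserved at $S\cup T$. This makes $\varphi$ optimal for $p=2$, so it is attainable by Step 3 and (b).

The gradients are affine functions of the chosen values. On $E_0$ each involves one variable. On an edge of $E_3$ between $w$ and $u\in M$, the gradient involves exactly the variables indexed by $\Gamma(u)\cap(S\cup T)$. There are at least four of them, and the coefficient of $\varphi_w$ has the opposite sign to all the others. By (C2), this function is proportional to no other gradient. Facts (a) and (c), together with Step 3, now give $\mathcal L_F=\mathbb R^F$.

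**Step 5: all potentials.** Every edge of $F$ lies on a directed $s$-$t$ path, so some unit flow $j$ is positive on all of $F$. Any potential with $\nabla\varphi>0$ on $F$ is optimal for $p=2$ and the resistances $\nabla\varphi/j$. By Step 4 and (b), it is attainable. These potentials form a nonempty open set. □

## Proof of Proposition 9

With probability tending to one, any two vertices have at least three common neighbors, so the graph is 3-connected. Expose the edges at the terminals. We may assume that $|S|,|T|\ge n/5$ and $|M|\ge n/3$. Conditions (C1) and (C2) then fail with exponentially small probability, by a union bound. It remains to prove (C3).

**The set $U$ is large.** The pairs $(a_u,b_u)$ are independent copies of a pair $(a,b)$ of independent binomial variables. The point probabilities of $a$ and of $b$ are at most $C/\sqrt n$, for an absolute constant $C$. For a unimodal distribution on the integers, the probabilities of two residue classes modulo $k$ differ by at most the largest point probability. Hence $\Pr(k\mid a)$ and $\Pr(k\mid b)$ are at most $1/k+C/\sqrt n$. For a constant integer $Q\ge1$ this gives

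$$\Pr\big(a>0,\ \gcd(a,b)>Q\big)\le\sum_{Q<k\le\sqrt n}\frac{(1+C)^2}{k^2}+\frac{1+C}{\sqrt n}\sum_{k>\sqrt n}\Pr(a>0,\ k\mid a).$$

A positive integer up to $n$ has $o(\sqrt n)$ divisors, so the right side is at most $(1+C)^2/Q+o(1)$. Fix $Q$ so large that, for large $n$, with probability at least $1/2$ we have $\gcd(a,b)\le Q$ and $a,b\ge n/20$.

For large $n$ such a pair has $a\ne b$, so its value of $\theta$ is positive. The pairs in $\{1,\dots,n\}^2$ with the same value of $\theta$ are multiples of $(a,b)/\gcd(a,b)$ or of its reverse. There are at most $40Q$ of them, so this value has probability at most $40QC^2/n$. Each $u\in M$ therefore belongs to $U$ with probability at least $\frac12(1-40QC^2/n)^n$.

It follows that $\mathbb E|U|\ge2cn$ for some constant $c>0$ and all large $n$. Changing one pair $(a_u,b_u)$ changes $|U|$ by at most 2. By the bounded differences inequality, $|U|\ge cn$ with probability tending to one.

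**The set $U$ separates $S\cup T$.** Condition on all pairs $(a_u,b_u)$. We may assume that $|U|\ge cn$ and that all ratios $a_u/|S|$ and $b_u/|T|$ lie in $[0.4,0.6]$. The sets $\Gamma(u)\cap S$ and $\Gamma(u)\cap T$, for $u\in M$, are now independent uniform subsets of the prescribed sizes.

Fix distinct $w,w'\in S\cup T$. Independently for each $u\in U$, the probability that $u$ is adjacent to $w$ and not to $w'$ is at least $0.16$. The probability that fewer than two vertices of $U$ have this property is exponentially small. A union bound over all ordered pairs $(w,w')$ proves (C3). □
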